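# Adaptive Measurements Make Continuous-Time Reinforcement Learning with General Function Approximation Polynomial in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2025a) showed that continuous-time reinforcement learning (CTRL) with general function approximation reaches a suboptimality gap of order $e^{KT/2}/\sqrt N$ from $N$ measurements, where $T$ is the horizon and $K$ depends on Lipschitz constants. We remove the exponential factor. We keep their dynamics and sensor, assume no stability, and allow the diffusion coefficient to vanish on an arbitrary set. The drift contributes $\tilde O(T^{3/2}\sqrt{D\beta/(\Delta N)})$ to our gap, plus a polynomial lower-order term. Here $D$ is a noise-weighted Eluder dimension, $\beta$ is a log-covering number and $\Delta$ is the sensor's time step. For linear classes the sample complexity is polynomial in all parameters, and a lower bound matches the leading term up to logarithms. The algorithm chooses measurement times adaptively within a small fraction of its episodes. We prove that polynomial sample complexity is impossible without such adaptivity, and also impossible in terms of the complexity measure of Zhao et al. With their schedule of one measurement per episode, the exponential factor can still be confined to a term of order $1/N$.

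## 1 Introduction

In CTRL an agent controls a stochastic differential equation that it can inspect only at finitely many times. Zhao et al. (2025a) analysed this problem for general classes $\mathcal F$ of drifts and $\mathcal R$ of rewards. Their main theorem bounds the gap of an optimistic algorithm, PURE, by

$$
\tilde O\left(\frac{T\sqrt{d_{\mathcal R}\beta_{\mathcal R}}+LT^{3/2}e^{KT/2}\sqrt{d_{\mathcal F}\beta_{\mathcal F}}}{\sqrt N}\right),\tag{1}
$$

where $d_{\mathcal F},d_{\mathcal R}$ are distributional Eluder dimensions and $\beta_{\mathcal F},\beta_{\mathcal R}$ are confidence radii. Even for linear classes, this calls for exponentially many measurements. Zhao et al. name this as the first limitation of their work.

The exponential comes from Grönwall's inequality. If the noise is bounded below, one can use Girsanov's theorem instead, because noise masks small drift errors. Their model has no such lower bound. A tiny error made where the noise vanishes may be amplified until it decides the return. This raises the question:

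> *Can CTRL with general function approximation and arbitrary Lipschitz noise be learned from a number of measurements polynomial in the horizon?*

We show that it can, and that the answer depends on how measurement times are chosen.

1. We first keep the schedule of PURE and weight each measurement by its noise level. The resulting algorithm, *noise-weighted optimism* ($\mathrm{NWO}_{\rm base}$), has no exponential factor in its $N^{-1/2}$ term (Theorem 4.4).
2. Our main result is that $\mathrm{NWO}_{\rm probe}$, which occasionally measures an episode at adaptively chosen times, has no exponential factor in any term (Theorem 5.1). Its sample complexity is polynomial whenever the classical Eluder dimension and the log-covering number of $\mathcal F$ are polylogarithmic in the inverse scale.
3. We prove three lower bounds (Section 6). The leading term is optimal up to logarithms. Every learner that fixes its measurement times before each episode needs $e^{\Omega(T)}$ measurements on a class for which $\mathrm{NWO}_{\rm probe}$ needs polynomially many. Finally, no algorithm satisfies (1) with a polynomial in place of $e^{KT/2}$, so the complexity measure has to change.

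## 2 Related Works

**Continuous-Time Reinforcement Learning.** Treven et al. (2023) introduced measurement selection strategies for deterministic systems, including adaptive ones that measure where a predicted trajectory is uncertain. Our probes build on that idea. Their regret bound is exponential in $T$. Treven et al. (2024) assume a calibrated model of the flow, and obtain polynomial dependence when its transition noise is Gaussian and exponential dependence in their more general setting.

The closest successor of PURE is CT-MLE (Zhao et al., 2025b). Its bound has no explicit exponential, but it uses the Eluder dimension of the *transition laws* of the closed-loop system, which need not be small when the drift class is simple. CT-MLE does not adapt its measurement times within an episode, so Theorem 6.2(a) applies to it. Among more recent works, Mou (2026) relies on ellipticity, and the logarithmic regret bound of Blanchet et al. (2026) has a coefficient exponential in $T$.

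**Change of Measure and Weighted Regression.** In discrete time, Kakade et al. (2020) avoid exponential horizon dependence by a change of measure for nondegenerate Gaussian noise. Steering one diffusion towards another and paying through Girsanov's theorem is the method of generalized couplings (Hairer, 2002; Wang, 2011; Kulik and Scheutzow, 2020). Inverse-variance weights appear in Kirschner and Krause (2018) and Zhou et al. (2021), and are combined with Eluder dimensions by Agarwal et al. (2023). Our confidence and counting arguments follow Russo and Van Roy (2013), Jin et al. (2021) and Wang et al. (2023). The new ingredients are a measurement schedule that repeatedly halves the noise still to come, and a coupling that spends this noise to cancel earlier drift errors.

## 3 Preliminaries

**Diffusion SDE.** Under a policy $\pi\in\Pi$ and an initial law $q\in\mathcal Q$, the state $x(t)\in\mathbb R^d$ solves

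$$
dx=f^*(x,\pi(x))\,dt+g(x,\pi(x))\,dw,\qquad x(0)\sim q,
$$

on $[0,T]$, where $T\ge1$. The scalar function $g$ is known. The drift $f^*\in\mathcal F$ and the reward $b^*\in\mathcal R$ are unknown. Let $R(f,b,\pi,q)$ be the expectation of $\int_0^Tb(x,\pi(x))\,dt$ under drift $f$, and let $R^*=\sup_{\pi,q}R(f^*,b^*,\pi,q)$. The *gap* of $(\pi,q)$ is $R^*-R(f^*,b^*,\pi,q)$. For an output drawn uniformly from a list, we average the gap over the list, as in the proof of (1).

We write $z=(x,u)\in\mathcal Z$. When $\pi$ is fixed, $f(x)$ means $f(x,\pi(x))$, and likewise for other functions. The symbol $\lesssim$ hides absolute constants.

**Measurement Model.** A measurement at time $t$ returns $z=(x(t),\pi(x(t)))$ together with

$$
y\sim\mathcal N\big(f^*(z),\,g(z)^2I/\Delta\big),\qquad r\sim\mathcal N(b^*(z),1),
$$

with fresh noise and $\Delta\in(0,1]$. This is the sensor of Zhao et al. (2025a). The learner takes at most $N$ measurements in total, and $\pi$ is fixed during each episode. A learner is *non-adaptive* if it fixes all measurement times of an episode before that episode starts, possibly using earlier episodes. An adaptive learner may use each measurement to choose the time of the next. It sees nothing in between.

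**Eluder Dimension.** For a class $\Phi$ of nonnegative functions and a class $\mathcal C$ of distributions, $\mathrm{DE}(\Phi,\mathcal C,\epsilon)$ is the largest $l$ for which there are $\omega\ge\epsilon$, $p_1,\dots,p_l\in\mathcal C$ and $\phi_1,\dots,\phi_l\in\Phi$ with

$$
\mathbb E_{p_k}\phi_k>\omega\ge\sum_{i<k}\mathbb E_{p_i}\phi_k\qquad\text{for all }k\le l.
$$

By convention it is at least one. We write $\mathcal C=\mathcal Z$ for point masses, which gives the classical Eluder dimension. The class $\mathcal P$ consists of the laws of $(x(t),\pi(x(t)))$ under $f^*$, with $t\sim\mathrm{Unif}[0,T]$ and $(\pi,q)\in\Pi\times\mathcal Q$. The dimensions in (1) are

$$
d_{\mathcal F}=\mathrm{DE}(\{\|f-f^*\|^2\}_f,\mathcal P,1/N),\qquad d_{\mathcal R}=\mathrm{DE}(\{(b-b^*)^2\}_b,\mathcal P,1/N).
$$

## 4 Provable CTRL with Noise-Weighted Confidence Sets

Our regularity conditions are those behind (1).

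**Assumption 4.1.** All $f\in\mathcal F$ and $b\in\mathcal R$ satisfy $\|f\|\le1$ and $0\le b\le1$, and $|g|\le\bar g$ for some $\bar g\ge1$. The functions $f,b,g$ are Lipschitz with constants $L_f,L_b,L_g$ for the metric $\|x-x'\|+\|u-u'\|$. Policies are $L_\pi$-Lipschitz.

Set

$$
L=\max\{1,(1+L_\pi)\max(L_f,L_b,L_g)\},\qquad \kappa=(1+L_\pi)L_f+\tfrac d2(1+L_\pi)^2L_g^2,
$$

$$
\alpha=\frac{e^{-\kappa T}}{LTN^2},\qquad \eta=\frac\alpha N,\qquad \gamma(z)=\sqrt{g(z)^2+\alpha^2}.
$$

Let $\mathcal F^\circ\subseteq\mathcal F$ and $\mathcal R^\circ\subseteq\mathcal R$ be minimal sup-norm covers of radii $\eta$ and $1/N$, assumed finite. Given $\delta\in(0,1)$, put

$$
\beta=40\log\frac{12|\mathcal F^\circ|}{\delta},\qquad\beta_{\mathcal R}=40\log\frac{12|\mathcal R^\circ|}{\delta},\qquad\iota=\log\frac{\beta\beta_{\mathcal R}N}{\delta}.
$$

Summing over all measurements taken before round $n$, define

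$$
\mathcal L_n(f)=\sum\frac{\Delta\|f(z)-y\|^2}{\gamma(z)^2},\qquad\mathcal L_n(b)=\sum(b(z)-r)^2,
$$

$$
\mathcal F_n=\Big\{f\in\mathcal F^\circ:\mathcal L_n(f)\le\min_{\mathcal F^\circ}\mathcal L_n+\tfrac\beta4\Big\},\qquad
\mathcal R_n=\Big\{b\in\mathcal R^\circ:\mathcal L_n(b)\le\min_{\mathcal R^\circ}\mathcal L_n+\tfrac{\beta_{\mathcal R}}4\Big\}.
$$

> **Algorithm 1** ($\mathrm{NWO}_{\rm base}$). For rounds $n=1,\dots,N$:
> 1. Let $(f_n,b_n,\pi_n,q_n)$ maximize $R$ over $\mathcal F_n\times\mathcal R_n\times\Pi\times\mathcal Q$.
> 2. Run $(\pi_n,q_n)$ and measure once, at a uniformly random time.
>
> Output $(\pi_n,q_n)$ for a uniformly random round $n$.

As for PURE, we assume that the maximum is attained. The weights lead to the following complexity measures.

**Definition 4.2.** Let $\ell_f(z)=\Delta\|f(z)-f^*(z)\|^2/\gamma(z)^2$. Define

$$
D=\mathrm{DE}(\{\ell_f\}_{f\in\mathcal F},\mathcal Z,1/N),\qquad D_0=\min\big\{D,\ \mathrm{DE}(\{\ell_f\wedge1\}_{f\in\mathcal F},\mathcal P,1/N)\big\}.
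$$

The scale $\alpha$ is exponentially small, but for standard classes only $\log(1/\alpha)=\kappa T+\log(LTN^2)$ matters. The next proposition is proved in Appendix A.

**Proposition 4.3.** For every $g$ satisfying Assumption 4.1:

(a) If $\mathcal F\subseteq\{\Psi(z)\theta:\theta\in\mathbb R^p,\|\theta\|\le B\}$ and $\|\Psi(z)\|_{\rm op}\le1$, then $D$ and $\log|\mathcal F^\circ|$ are $O(p\log(2+pBN/\alpha))$.

(b) For every class, $D\le6(1+\log_2(\bar g/\alpha))\cdot\mathrm{DE}(\{\|f-f^*\|^2\}_f,\mathcal Z,\alpha^2/N)$.

Both upper bounds share the leading term

$$
\mathcal E(D)=T\sqrt{\frac{d_{\mathcal R}\beta_{\mathcal R}\iota}{N}}+T^{3/2}\sqrt{\frac{D\beta\iota}{\Delta N}}.
$$

**Theorem 4.4.** Under Assumption 4.1, with probability at least $1-\delta$, Algorithm 1 satisfies

$$
\mathrm{gap}\lesssim\mathcal E(D_0)+\frac{LT^3e^{\kappa T}D_0\beta\iota}{\Delta N}.
$$

The proof is in Appendix B. The constant in the proof of (1) is $K=1+(1+L_\pi)^2(dL_g^2+2L_f^2)\ge2\kappa$. For linear classes, Theorem 4.4 therefore lowers the exponential part of the sample complexity from $e^{KT}/\epsilon^2$ to at most its square root, with the same measurement schedule.

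## 5 Polynomial Sample Complexity through Adaptive Measurements

A random measurement time can miss a short stretch of the trajectory on which the noise is small and the model is wrong. We add *probe episodes* that search for such stretches. Put $M=\sqrt{\beta/\Delta}$, and split $[0,T]$ into $J$ *windows* of length $h=T/J$, where

$$
J=\Big\lceil10^4\,T\big(LM+L\bar g+dL^2\log(2dN^2)\big)\Big\rceil,\qquad m=1+J\big\lceil2+7\log(\bar g/\alpha)\big\rceil.
$$

In round $n$, under policy $\pi_n$, the *width* at a state $x$ is

$$
W(x)=\eta+\max_{f\in\mathcal F_n}\|f(x)-f_n(x)\|.
$$

A probe measures at time $0$ and then proceeds in steps. Suppose it has just measured $x(t)$, and let $H\in(0,h]$ be the time until the next window boundary. For $s\in[0,H]$, it computes the predicted path and the noise accumulated along it:

$$
\dot\varphi_s=f_n(\varphi_s),\quad\varphi_0=x(t),\qquad A(s)=\frac1h\int_0^sg(\varphi_{s'})^2ds',\qquad S(s)=\sqrt{\alpha^2+A(s)}.
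$$

It then applies the first applicable rule.

- **Target step.** If $W(\varphi_s)\ge4M(|g(\varphi_s)|+S(s))$ for some $s\in[0,H]$, measure at $t+s$ for the first such $s$ and end the probe. If $s=0$, the measurement just taken serves.
- **Halving step.** If $A(H)>\alpha^2$, measure at $t+s$ for the first $s$ with $A(s)=A(H)/2$.
- **Closing step.** Otherwise, measure at $t+H$.

The probe also ends at time $T$ or after $m$ measurements.

> **Algorithm 2** ($\mathrm{NWO}_{\rm probe}$). For rounds $n=1,\dots,\lfloor N/4\rfloor$:
> 1. Perform steps 1 and 2 of Algorithm 1.
> 2. With probability $1/m$, run $(\pi_n,q_n)$ once more as a probe.
>
> Output $(\pi_n,q_n)$ for a uniformly random round $n$. If the budget $N$ is about to be exceeded, stop and output any pair.

**Theorem 5.1 (Main result).** Under Assumption 4.1, Algorithm 2 takes at most $N$ measurements, and with probability at least $1-\delta$,

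$$
\mathrm{gap}\lesssim T\sqrt{\frac{d_{\mathcal R}\beta_{\mathcal R}\iota}{N}}+T^{3/2}\sqrt{\frac{D\beta\iota}{\Delta N}}+\frac{TmD\iota}{N}.
$$

The number $m$ is polynomial in $T,d,L,\bar g,\beta,1/\Delta$ and $\log N$. For fixed $d,L,\bar g$ it is $\tilde O(T^2\sqrt{\beta/\Delta})$. In that case a gap of $\epsilon\le1$ is reached once $N$ exceeds

$$
\tilde O\left(\frac{T^2d_{\mathcal R}\beta_{\mathcal R}}{\epsilon^2}+\frac{T^3D\beta}{\Delta\epsilon^2}\right).
$$

For a linear class with $p$ parameters, the second term is $\tilde O(p^2T^5/(\Delta\epsilon^2))$ by Proposition 4.3.

**Remark 5.2.** One can keep (1) as well. Give a third of the budget each to PURE and to Algorithm 2, and use the last third to compare their outputs from rewards measured at uniform times. Up to constants and an additive $T\sqrt{\log(2/\delta)/N}$, this attains the smaller of the two bounds.

### 5.1 Proof Sketch

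The full proof is in Appendix C.

1. **Tracking.** Until the target condition holds, the true state stays close to the predicted path, at the scale of the accumulated noise $S$.
2. **Few targets.** A target measurement exposes a model whose error is far above the sensor noise. This happens in at most $D$ rounds.
3. **Noise in reserve.** Without a target, the drift error is at most $5M(|g|+S(H))$. Throughout a halving step, half of the noise $A(H)$ is still to come.
4. **Coupling.** We steer the model's trajectory towards the true one, acting when noise is available. The relative entropy cost is controlled by $\ell_{f_n}\wedge\beta$. Only a displacement of size $\alpha$ survives each window, and Grönwall's inequality is applied to that alone.
5. **Summation.** The uniformly timed measurements bound the total of these costs through $D$.

## 6 Lower Bounds

In the instances below, the reward and initial law are known, $\bar g=1$, and $L$ is bounded by an absolute constant. A lower bound on the expected gap means that it holds for some $f^*\in\mathcal F$. The complexity bounds hold for every $f^*\in\mathcal F$. Proofs are in Appendix D.

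**Theorem 6.1.** Let $k\ge2$ be an integer and $N\ge kT/\Delta^3$. There is an instance with $D\le5k$, $|\mathcal F|=k\lceil T/\Delta\rceil$ and $d=O(\log(2T/\Delta))$ on which every learner has expected gap $\Omega\big(T^{3/2}\sqrt{k/(\Delta N)}\big)$.

Here $\beta$ is logarithmic. If also $N\ge kT^3$, Theorem 5.1 matches this bound up to logarithms, jointly in $T,D,\Delta$ and $N$.

**Theorem 6.2.** Let $T\ge24$ and $N\le e^{T/8}/20$. There are two instances with $d=3$ and $|\mathcal F|=\lceil e^{T/8}\rceil$ such that:

(a) In the first, $D=O(T)$, and every non-adaptive learner has expected gap at least $T/8$.

(b) In the second, $\mathrm{DE}(\{\|f-f^*\|^2\}_f,\mathcal P,\epsilon)\le2$ for all $\epsilon>0$, and $\mathcal F$ has sup-norm diameter at most $e^{-T/16}$. Every learner, adaptive or not, has expected gap at least $T/16$.

Part (a) separates Algorithm 2 exponentially from all non-adaptive methods, and shows that Theorem 4.4 must contain an exponential factor. Part (b) shows that $d_{\mathcal F}$ cannot replace $D$. It also shows that the exponentially small scale in Proposition 4.3(b) is needed, since this class is trivial at polynomial scales.

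## 7 Conclusion and Limitations

**Conclusion.** Adaptive measurement times give CTRL with general function approximation a sample complexity polynomial in the horizon and in the weighted complexity of the drift class, without stability or ellipticity. Non-adaptive times cannot achieve this.

**Limitations.** The algorithms need an optimistic planner and known regularity constants. We rely on the Gaussian drift sensor and on scalar $g$, and probe times may be very close together. We do not analyse finite-difference approximations of the sensor. For classes whose complexity grows as a power of the inverse scale, our bounds remain exponential. We do not prove that the factor $\sqrt\beta$ is optimal.

## A Proof of Proposition 4.3

Take a sequence $(z_k,f_k)_{k\le l}$ as in the definition of $D$, with threshold $\omega\ge1/N$.

(a) Write $f_k-f^*=\Psi\theta_k$ with $\|\theta_k\|\le2B$. Put $\Psi_k=\sqrt\Delta\,\Psi(z_k)/\gamma(z_k)$ and $\Sigma_k=\frac{\omega}{4B^2}I+\sum_{i<k}\Psi_i^\top\Psi_i$. Then

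$$
\theta_k^\top\Sigma_k\theta_k\le2\omega<2\|\Psi_k\theta_k\|^2,
$$

so $\det\Sigma_{k+1}\ge\frac32\det\Sigma_k$. Since $\|\Psi_k\|_{\rm op}\le1/\alpha$, we get $(3/2)^l\le(1+4lB^2N/\alpha^2)^p$, which gives the bound on $D$. A volume argument gives $|\mathcal F^\circ|\le(1+2B/\eta)^p$.

(b) Split the sequence according to the dyadic interval $[a,2a)$, $a=2^j\alpha^2$, that contains $\gamma(z_k)^2$. There are at most $2+2\log_2(\bar g/\alpha)$ groups. Within a group, $\|f_k-f^*\|^2$ exceeds $\omega'=a\omega/\Delta\ge\alpha^2/N$ at $z_k$, and its sum over earlier points is at most $2\omega'$. By Lemma E.4, the size of the group is at most three times the unweighted dimension. ∎

## B Proof of Theorem 4.4

The first two lemmas apply to both algorithms, provided there are at most $N$ rounds and $N^2$ measurements. Let $f^\circ,b^\circ$ be the cover elements nearest to $f^*,b^*$. Let $z_n$ be the uniformly timed measurement of round $n$, and let $p_n\in\mathcal P$ be its law given the earlier rounds.

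**Lemma B.1.** With probability at least $1-\delta/3$, the following holds for all $n$. We have $f^\circ\in\mathcal F_n$ and $b^\circ\in\mathcal R_n$. Moreover, with sums over all measurements before round $n$,

$$
\sum\ell_f(z)\le\beta\quad(f\in\mathcal F_n),\qquad\sum(b-b^*)^2(z)\le\beta_{\mathcal R}\quad(b\in\mathcal R_n).
$$

*Proof.* Let $\lambda=\beta/40\ge1$. Fix $f\in\mathcal F^\circ$, and put

$$
Q=\sum\ell_f(z),\qquad Z=\sum\frac{\Delta\langle f(z)-f^*(z),\,y-f^*(z)\rangle}{\gamma(z)^2}.
$$

Then $\mathcal L_n(f)-\mathcal L_n(f^*)=Q-2Z$. Given the past and $z$, an increment of $Z$ is centered Gaussian with variance at most $\ell_f(z)$. Hence $\exp(\pm Z/2-Q/8)$ are supermartingales. By Ville's inequality and a union bound, with probability at least $1-\delta/6$, for all $f\in\mathcal F^\circ$ and all $n$,

$$
Q/2-4\lambda\le\mathcal L_n(f)-\mathcal L_n(f^*)\le3Q/2+4\lambda.
$$

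For $f^\circ$ we have $Q\le N^2\eta^2/\alpha^2=1$. Its loss is thus within $3/2+8\lambda\le\beta/4$ of the minimum. For $f\in\mathcal F_n$, comparison with $f^\circ$ gives $Q/2-4\lambda\le3/2+14\lambda$, so $Q\le\beta$. The same argument with unit weights applies to rewards. ∎

**Lemma B.2.** With probability at least $1-\delta/2$, the conclusion of Lemma B.1 holds and

$$
\sum_n\mathrm{gap}(\pi_n,q_n)\le\sum_n\big[R(f_n,b_n,\pi_n,q_n)-R(f^*,b_n,\pi_n,q_n)\big]+O\big(T\sqrt{Nd_{\mathcal R}\beta_{\mathcal R}\iota}\big).
$$

*Proof.* By Lemma E.2, replacing $(f^*,b^*)$ with $(f^\circ,b^\circ)$ changes any value by at most $LT^2e^{\kappa T}\eta+T/N\le2T/N$. Optimism gives $R^*\le R(f_n,b_n,\pi_n,q_n)+2T/N$. Also,

$$
R(f^*,b_n,\pi_n,q_n)-R(f^*,b^*,\pi_n,q_n)\le T\sqrt{\mathbb E_{p_n}(b_n-b^*)^2}.
$$

Lemma E.3 and a union bound over $\mathcal R^\circ$ give $\sum_{i<n}\mathbb E_{p_i}(b_n-b^*)^2\le3\beta_{\mathcal R}$ for all $n$, outside a further event of probability $\delta/6$. Lemma E.4 and Cauchy–Schwarz finish the proof. ∎

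**Lemma B.3.** Fix $f,b,\pi,q$. Let $p\in\mathcal P$ be the associated law and $\Lambda=\mathbb E_p(\ell_f\wedge1)$. Then

$$
R(f,b,\pi,q)-R(f^*,b,\pi,q)\le T\sqrt{\frac{T\Lambda}\Delta}+\frac{6LT^3e^{\kappa T}\Lambda}{\Delta}+\frac{T}{N^2\sqrt\Delta}.
$$

*Proof.* Write $\mathsf e=f-f^*$. Along the true trajectory set

$$
v=\frac{\operatorname{sgn}(g)\,\mathsf e}{\max(\gamma,\sqrt\Delta\|\mathsf e\|)}.
$$

Then $\|v\|^2\le(\ell_f\wedge1)/\Delta$. The measure $\mathbb Q$ of Lemma E.1 therefore has $\mathrm{KL}(\mathbb P\|\mathbb Q)\le T\Lambda/(2\Delta)$, and passing from $\mathbb P$ to $\mathbb Q$ changes the expected return by at most $T\sqrt{T\Lambda/\Delta}$.

Under $\mathbb Q$ the drift is $f+a$, where $a=gv-\mathsf e$. If $\ell_f\le1$, then $\|a\|=\|\mathsf e\|(\gamma-|g|)/\gamma\le\alpha/\sqrt\Delta$. In all cases $\|a\|\le\|\mathsf e\|\le2$.

Let $X$ be the fraction of time with $\ell_f>1$. Since $\mathbb E_{\mathbb P}X\le\Lambda$, Lemma E.1 gives $\mathbb E_{\mathbb Q}X\le3T\Lambda/\Delta$. Thus

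$$
\mathbb E_{\mathbb Q}\int_0^T\|a\|\,dt\le T\alpha/\sqrt\Delta+6T^2\Lambda/\Delta.
$$

Apply Lemma E.2 under $\mathbb Q$. ∎

*Proof of Theorem 4.4.* Let $\Lambda_n=\mathbb E_{p_n}(\ell_{f_n}\wedge1)$. We bound $\sum_n\Lambda_n$ in two ways, each with additional failure probability $\delta/6$.

First, Lemmas B.1 and E.4 give $\sum_n(\ell_{f_n}(z_n)\wedge1)\lesssim D\beta\iota$, and Lemma E.3 transfers this bound to $\sum_n\Lambda_n$. Second, Lemma E.3 with a union bound over $\mathcal F^\circ$ gives $\sum_{i<n}\mathbb E_{p_i}(\ell_{f_n}\wedge1)\le3\beta$, so Lemma E.4 applies over $\mathcal P$.

Together these give $\sum_n\Lambda_n\lesssim D_0\beta\iota$. Insert Lemma B.3 into Lemma B.2, apply Cauchy–Schwarz and divide by $N$. ∎

## C Proof of Theorem 5.1

If $m\log(6/\delta)>N/4$, the last term of the bound is at least $T/4$ and the claim is trivial. Assume otherwise, so that $J\le m\le N/4$.

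In Sections C.1 and C.2 we condition on the history before a round with $f^\circ\in\mathcal F_n$, and consider a probe in that round. Write $f=f_n$ and $\mathsf e=f-f^*$. The width $W$ is $2L$-Lipschitz and satisfies $\|\mathsf e\|\le W$. Within the probe, each measurement time is determined by the states measured earlier, so it is a stopping time. We let the trajectory continue to $T$ even if the probe ends sooner.

The probe *hits* if it measures a state with $W(x)>3M\gamma(x)$.

### C.1 Tracking

Consider a step starting at time $t$. Let $\bar s$ be its duration if it is a target step, and let $\bar s=H$ otherwise. Put

$$
\sigma=S(\bar s),\qquad\rho=\frac{\sigma}{20L}.
$$

The step *tracks* if $\|x(t+s)-\varphi_s\|<\rho$ at all times before its end. By continuity, the distance at its end is then at most $\rho$.

**Lemma C.1.**

(a) With probability at least $1-1/N$, all steps track.

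(b) A target step that tracks produces a hit.

(c) In any other step, $\|\mathsf e(x)\|\le5M(|g(x)|+\sigma)$ whenever $\|x-\varphi_s\|\le\rho$ and $s\le H$.

(d) If a halving step tracks, the value of $A(H)$ at the next step lies between $1/4$ and $3/4$ of its current value. Consequently, the cap $m$ does not interrupt the probe as long as all steps have tracked.

*Proof.* (a) Condition on the start of a step. Stop $x(t+s)-\varphi_s$ at $\bar s$, or earlier if its norm reaches $\rho$. Before this time its drift has norm at most

$$
L\rho+W(\varphi_s)\le\sigma/20+4M(|g(\varphi_s)|+\sigma).
$$

Cauchy–Schwarz gives $\int_0^{\bar s}|g(\varphi_s)|ds\le h\sigma$. The drift therefore contributes at most $9Mh\sigma\le\rho/2$.

Each coordinate of the martingale part has quadratic variation at most $2hA(\bar s)+2hL^2\rho^2\le3h\sigma^2$. A continuous martingale started at zero with quadratic variation at most $V$ reaches absolute value $a$ with probability at most $2e^{-a^2/(2V)}$. Take $a=\rho/(2\sqrt d)$. The step fails to track with probability at most

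$$
2d\exp\Big(-\frac1{9600\,dL^2h}\Big)\le N^{-2}.
$$

There are at most $m\le N$ steps.

(b) At the measured state $x$,

$$
W(x)\ge4M(|g(\varphi_{\bar s})|+\sigma)-\sigma/10,\qquad\gamma(x)\le|g(x)|+\alpha\le|g(\varphi_{\bar s})|+1.05\,\sigma.
$$

Since $M\ge1$, this gives $W(x)>3M\gamma(x)$.

(c) The target condition fails on $[0,H]$, so

$$
\|\mathsf e(x)\|\le W(\varphi_s)+\sigma/10\le4M(|g(x)|+1.05\,\sigma)+\sigma/10.
$$

(d) Let $A$ and $A'$ be the current and next values of $A(H)$. On the rest of the window, the two predicted paths differ by at most $e^{Lh}\rho\le2\rho$. The triangle inequality in $L^2$ and $\sigma^2\le2A$ give

$$
\big|\sqrt{A'}-\sqrt{A/2}\big|\le2L\rho\le\sqrt{2A}/10.
$$

Hence $A'/A\in[0.32,0.72]$. Every halving step has $\alpha^2<A\le\bar g^2$. A window thus contains at most $1+7\log(\bar g/\alpha)$ halving steps and one other step. ∎

### C.2 A Simulation Lemma for Degenerate Noise

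**Lemma C.2.** Let $\Lambda=\mathbb E_{p_n}(\ell_f\wedge\beta)$. For every $b\in\mathcal R$,

$$
R(f,b,\pi_n,q_n)-R(f^*,b,\pi_n,q_n)\le100\,T\sqrt{T\Lambda/\Delta}+T\,\mathbb P(\mathrm{hit})+2T/N.
$$

*Proof.* Regard each step as a time interval closed on the left and open on the right. The symbols $\sigma,\rho,\varphi$ refer to the current step.

**Step 1: the noise reserve.** During a halving or closing step that starts at $t_0$, define

$$
V_t=\sigma^2-\tfrac32A(t-t_0).
$$

In both cases $A(t-t_0)\le\sigma^2/2$. Therefore

$$
\sigma^2/4\le V_t\le\sigma^2,\qquad\dot V_t=-\frac{3}{2h}g(\varphi)^2.\tag{2}
$$

At the end of a halving step, $V$ has left limit $\alpha^2+A(H)/4$. If that step tracked, Lemma C.1(d) shows that $V$ can only jump upward. At the start of a target step we leave $V$ unchanged.

**Step 2: the coupling.** Let $x$ be the true trajectory. We construct $\hat x$ with $\hat x(0)=x(0)$, and write $\xi=\hat x-x$ and $\hat g=g(\hat x)$. Let $\tau$ be the first time at which

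1. a target step starts, or
2. $\|x-\varphi\|\ge\rho$ in a halving or closing step, or
3. $\|\xi\|\ge\rho$ in a halving or closing step.

Set $\tau=T$ if none of these occurs before $T$. Define

$$
d\hat x=f(\hat x)\,dt+\hat g\,(dw-v\,dt),\qquad
v=\mathbf 1\{t<\tau\}\,\hat g\left(\frac{\mathsf e(x)}{\hat g^2+V}+\frac{2\xi}{hV}\right).
$$

At each window boundary in $(0,T)$, reset $\hat x$ to $x$, unless $\tau$ occurred strictly earlier. A reset follows a closing step, where $\sigma\le\sqrt2\alpha$, so its size is at most $\rho\le\alpha$.

Since $V\ge\alpha^2/4$, the coefficients are locally Lipschitz in $\hat x$ and bounded before $\tau$. Thus $\hat x$ can be constructed step by step, and $v$ is bounded.

**Step 3: a Lyapunov inequality.** Before $\tau$ and between resets,

$$
d\xi=\Big[f(\hat x)-f(x)+\frac{V\mathsf e(x)}{\hat g^2+V}-\frac{2\hat g^2\xi}{hV}\Big]dt+(\hat g-g(x))\,dw.
$$

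Put

$$
U=\frac{\|\xi\|^2}V,\qquad Y=\frac{\hat g^2U}{hV},\qquad\chi=\frac{\|\mathsf e(x)\|^2}{\hat g^2+V}.
$$

By Itô's formula and (2), the drift of $U$ is at most

$$
(2L+dL^2)U+\frac{2\|\xi\|\|\mathsf e(x)\|}{\hat g^2+V}-4Y+\frac{3g(\varphi)^2U}{2hV}.
$$

The first term is at most $0.38\,U/h$ by the choice of $h$. The second is at most $U/(2h)+2h\chi$. For the last, $\|\hat x-\varphi\|\le2\rho$ gives

$$
g(\varphi)^2\le2\hat g^2+\sigma^2/50\le2\hat g^2+0.08V,
$$

so that term is at most $3Y+0.12\,U/h$. Altogether,

$$
dU\le(U/h+2h\chi-Y)\,dt+d(\text{martingale}).
$$

The martingale has a bounded integrand. Inside a window and up to $\tau$, all jumps of $U$ are downward by Step 1.

Fix a window $[a,a+h)$ and let $I_a=\mathbb E\int_a^{a+h}\mathbf 1\{t<\tau\}\chi\,dt$. On $\{\tau>a\}$ we have $U_a=0$. Multiplying by $e^{-(t-a)/h}$ and taking expectations gives, for $t\in[a,a+h)$,

$$
\mathbb E\big[\mathbf 1\{\tau>a\}U_{t\wedge\tau}\big]+\mathbb E\int_a^t\mathbf 1\{s<\tau\}Y\,ds\le6hI_a.\tag{3}
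$$

**Step 4: consequences.** Let $I=\sum_aI_a$. Since $\|v\|^2\le2\chi+8Y/h$ before $\tau$, (3) gives

$$
\mathbb E\int_0^T\|v\|^2dt\le50I.\tag{4}
$$

Since $\|\xi\|^2\le\sigma^2U\le2\bar g^2U$, it also gives

$$
L\,\mathbb E\int_0^\tau\|\xi\|\,dt\le L\sqrt{12T\bar g^2h^2I}\le T\sqrt I.\tag{5}
$$

A stop of type 3 cannot occur at a window boundary, and it forces $U_\tau\ge1/(400L^2)$. By (3) and Markov's inequality, its probability is at most $\min(1,2400L^2hI)\le\sqrt I$. By Lemma C.1(b), a stop of type 1 or 2 implies a hit or a step that fails to track. Hence

$$
\mathbb P(\tau<T)\le\mathbb P(\mathrm{hit})+1/N+\sqrt I.\tag{6}
$$

Before $\tau$ we have $|g(x)-\hat g|\le\sigma/20$, so $g(x)^2+\sigma^2\le5(\hat g^2+V)$. Using $\sigma\ge\alpha$ and Lemma C.1(c),

$$
\chi\le\frac{5\|\mathsf e(x)\|^2}{g(x)^2+\sigma^2}\le5\min\Big\{\frac{\|\mathsf e(x)\|^2}{\gamma(x)^2},\,50M^2\Big\}\le\frac{250}\Delta\big(\ell_f(x)\wedge\beta\big).
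$$

Therefore $I\le250\,T\Lambda/\Delta$.

**Step 5: change of measure.** Let $\mathbb Q$ be the measure of Lemma E.1 for $v$. Under $\mathbb Q$, the process $\hat x$ solves the SDE with drift $f$, apart from at most $J\le N$ jumps of size at most $\alpha$. Lemma E.2 gives

$$
R(f,b,\pi_n,q_n)\le\mathbb E_{\mathbb Q}\int_0^Tb(\hat x)\,dt+T/N.
$$

By (4) and Lemma E.1, replacing $\mathbb Q$ with $\mathbb P$ costs at most $4T\sqrt I$. By (5) and (6), replacing $\hat x$ with $x$ then costs at most $2T\sqrt I+T\,\mathbb P(\mathrm{hit})+T/N$. The lemma follows because $6\sqrt{250}<100$. ∎

### C.3 Summation over Rounds

We analyse the algorithm without its budget stop. It then takes at most $(1+m)N/4\le N^2$ measurements, so Lemmas B.1 and B.2 apply. Each of the next three claims adds $\delta/6$ to the failure probability.

*Budget.* By a Chernoff bound, there are at most $N/(2m)+\log(6/\delta)$ probes. The total number of measurements is then at most $N/4+N/2+N/4$, so the budget stop is not triggered.

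*Losses.* Lemmas B.1 and E.4 give $\sum_n(\ell_{f_n}(z_n)\wedge\beta)\lesssim D\beta\iota$. By Lemma E.3,

$$
\sum_n\mathbb E_{p_n}(\ell_{f_n}\wedge\beta)\lesssim D\beta\iota.
$$

*Hits.* Suppose round $n$ hits at $z$. Since $\eta\le M\gamma(z)$, two members of $\mathcal F_n$ differ at $z$ by more than $2M\gamma(z)$. One of them, say $f$, has $\ell_f(z)>\Delta M^2=\beta$. By Lemma B.1, the sum of $\ell_f$ over the hit points of earlier rounds is at most $\beta$. The definition of $D$ with $\omega=\beta$ shows that at most $D$ rounds hit.

Given the past, round $n$ hits with probability $\mathbb P_n(\mathrm{hit})/m$, where $\mathbb P_n(\mathrm{hit})$ is the probability in Lemma C.2. Lemma E.3 yields

$$
\sum_n\mathbb P_n(\mathrm{hit})\le2m\big(D+\log(6/\delta)\big).
$$

Insert Lemma C.2 and the last two displays into Lemma B.2. Cauchy–Schwarz and division by $\lfloor N/4\rfloor\ge N/8$ prove the theorem. ∎

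## D Proofs of the Lower Bounds

In each construction the control set is a finite subset of an integer lattice, and $\Pi$ consists of the constant policies. The reward is known, so $r$ carries no information beyond $z$. Unmeasured episodes reveal nothing, so we may assume there are at most $N$ episodes.

### D.1 Proof of Theorem 6.1

**Construction.** Put $n=\lceil T/\Delta\rceil$, $\varepsilon^2=k/(48\Delta N)$ and $\mu=\varepsilon/\sqrt T$. Then $\mu T\le\Delta/6$. Choose unit vectors $v_1,\dots,v_n\in\mathbb C^{d'}$ with pairwise distances at least one, where $d'=O(\log 2n)$. We identify $\mathbb C$ with $\mathbb R^2$.

The state is $(x_1,x_2,x_3)\in\mathbb R\times\mathbb R\times\mathbb C^{d'}$ and starts at zero. Controls are $u\in[k]\times[n]$. Let $g\equiv T^{-1/2}$, $b=(1+\sin x_2)/2$, and

$$
f_{jl}(x,u)=\Big(\tfrac12,\ \ \mu\mathbf 1\{u=(j,l)\},\ \ \mu\mathbf 1\{u_1=j\}\,e^{\mathrm ix_1/\Delta}v_l\Big),\qquad(j,l)\in[k]\times[n].
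$$

Assumption 4.1 holds with absolute constants. Under $f_{jl}$, every control other than $(j,l)$ has gap

$$
\frac12\int_0^T\sin(\mu t)\,e^{-t/(2T)}dt\ge\mu T^2/8.
$$

**Dimension.** Let $f^*=f_{j^*l^*}\ne f_{jl}$. Then $\|f_{jl}-f^*\|^2$ lies in $[\mu^2,5\mu^2]$ if $u_1\in\{j,j^*\}$, and is zero otherwise. Since $\gamma$ is constant, each value of $u_1$ occurs at most five times in an Eluder sequence. Thus $D\le5k$.

**Information.** We compare $f_0=(1/2,0,0)$ with $f_{jl}$. Consider a transition of duration $t>0$ from a given state. The path of $x_1$ has the same law in both models. Given that path, the other coordinates are Gaussian with covariance $(t/T)I$. By convexity, the divergence between the transition laws is at most

$$
\frac{\varepsilon^2t}2\mathbf 1\{u=(j,l)\}+\frac{\varepsilon^2}{2t}\mathbf 1\{u_1=j\}\,\mathbb E\Big|\int_0^te^{\mathrm ix_1(s)/\Delta}ds\Big|^2.
$$

With $\zeta=1/(2T\Delta^2)-\mathrm i/(2\Delta)$, the expectation equals

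$$
2\operatorname{Re}\int_0^t(t-s)e^{-\zeta s}ds=2\operatorname{Re}\int_0^t\frac{1-e^{-\zeta s}}{\zeta}\,ds\le8\Delta t.
$$

The reading $y$ adds $\varepsilon^2\Delta/2$ for each of the two indicators. Whenever it is taken, a measurement therefore contributes at most

$$
\varepsilon^2T\,\mathbf 1\{u=(j,l)\}+5\varepsilon^2\Delta\,\mathbf 1\{u_1=j\}.
$$

By the chain rule, the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_{jl})$ between transcripts has average over $(j,l)$ at most $6\varepsilon^2\Delta N/k=1/8$. By Pinsker's inequality, the average probability of outputting the right control is at most $1/(kn)+1/4\le3/4$. The average gap is at least $\mu T^2/32=\varepsilon T^{3/2}/32$. ∎

### D.2 Proof of Theorem 6.2

Let $n=\lceil e^{T/8}\rceil$, so that $20\le n\le2e^{T/8}$ and $N\le n/20$. Controls are $u\in[n]$. Let $c(\cdot)$ be the projection onto $[-\frac12,\frac12]$, and let $b(x)$ be the projection of $x_2$ onto $[0,1]$.

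**Part (a).** Take $g\equiv0$, $x_1(0)\sim\mathrm{Unif}[-1,0]$ and $x_2(0)=x_3(0)=0$. Let $\psi(s)=\sin(ns)/n$ on $[0,2\pi/n]$, and $\psi=0$ elsewhere. For $j\in[n]$, define

$$
f_j(x,u)=\Big(\tfrac12,\ \ c(x_2)+\tfrac1n\mathbf 1\{u=j\}|\psi(x_1)|,\ \ \tfrac jn\psi(x_1)\Big).
$$

If $u\ne j$, then $x_2\equiv0$ and the return is zero. If $u=j$, then $x_2(3)\ge8/n^3$, and $x_2$ reaches $1/2$ by time $3+\log(n^3/16)\le T/2$. The return is then at least $T/4$.

To bound $D$, note that $\gamma$ is constant. For $j\ne j^*$,

$$
a_j\psi^2\le\|f_j-f_{j^*}\|^2\le2a_j\psi^2,\qquad a_j=(j-j^*)^2/n^2\in[n^{-2},1].
$$

Take an Eluder sequence of length $l$ for these functions, at any threshold $\omega>0$. Let $s_k$ be the sum of $\psi^2$ over its first $k$ points. The defining inequalities give $s_k>\frac32s_{k-1}$, $s_1>\omega/2$ and $s_{l-1}\le\omega n^2$. Hence $l=O(\log n)=O(T)$.

Now couple the run under $f_j$ with a run under $f_0=(1/2,c(x_2),0)$. Since $\int\psi=0$, the transcripts agree until the learner plays $j$ or measures a state with $x_1\in[0,2\pi/n]$. A time fixed before the episode gives such a state with probability at most $2\pi/n$. Under $f_0$, at most $N+1$ controls are played or output. The probability of outputting $j$ under $f_j$, averaged over $j$, is therefore at most

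$$
\frac{2\pi N+N+1}{n}<\frac12.
$$

This proves (a).

**Part (b).** Take $g(x)=\min(1,|x_1|)$, and start at $(0,0,0)$ or $(1,0,0)$ with equal probability. In all models below, $dx_1=g\,dw_1$. Hence $\vartheta=\mathbb E_pg^2$ is the same for all models and all $p\in\mathcal P$.

Starting from $x_1=1$, Chebyshev's inequality gives $\mathbb P(x_1(t)\ge1/2)\ge1/2$ for $t\le1/8$. Thus $\vartheta\ge1/(128T)$. Put

$$
\varepsilon=(nT)^{-1/2},\qquad\nu=\frac{\varepsilon\sqrt\vartheta}n\ge\frac1{12Tn^{3/2}},
$$

$$
f_j(x,u)=\Big(0,\ \ c(x_2)+\nu\mathbf 1\{u=j\},\ \ \tfrac jn\varepsilon g(x)\Big).
$$

The class has diameter at most $2\varepsilon\le e^{-T/16}$. For $j\ne j^*$ and every $p\in\mathcal P$,

$$
\nu^2(j-j^*)^2\le\mathbb E_p\|f_j-f_{j^*}\|^2\le2\nu^2(j-j^*)^2.
$$

So no Eluder sequence over $\mathcal P$ has length three.

From the origin the motion is deterministic. A control $u\ne j$ earns zero, while $u=j$ brings $x_2$ to $1/2$ by time $1+\log(6Tn^{3/2})\le T/2$. From $(1,0,0)$, playing $j$ can only increase $x_2$ pathwise, because the noise in $x_2$ does not depend on $x_2$ or $u$. Every wrong control therefore has gap at least $T/8$.

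Let $f_j'$ be $f_j$ without the $\nu$ term, and let $f_0=(0,c(x_2),0)$. Let $E_j$ be the event that $j$ is played or output. It has the same probability under $f_j$ and $f_j'$, since the runs agree until $j$ is played.

The drifts $f_0$ and $f_j'$ differ by $g$ times a constant vector of norm at most $\varepsilon$. By Lemma E.1 and the chain rule, the divergence between their transcripts is at most $N\varepsilon^2(T+\Delta)/2\le1/20$. Pinsker's inequality gives

$$
\frac1n\sum_j\mathbb P_j(E_j)\le\frac{N+1}n+\sqrt{\frac1{40}}<\frac12.
$$

This proves (b). ∎

## E Technical Lemmas

These lemmas are standard. We state the versions used above.

**Lemma E.1 (Girsanov).** Let $v$ be bounded and progressively measurable, and let

$$
\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(\int_0^T\langle v,dw\rangle-\frac12\int_0^T\|v\|^2dt\Big).
$$

Under $\mathbb Q$, the process $w-\int v\,dt$ is a Brownian motion and the law of $x(0)$ is unchanged. Also $\mathrm{KL}:=\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac12\mathbb E_{\mathbb P}\int_0^T\|v\|^2dt$. For every random variable $X\in[0,1]$,

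$$
|\mathbb E_{\mathbb Q}X-\mathbb E_{\mathbb P}X|\le\sqrt{\mathrm{KL}/2},\qquad\mathbb E_{\mathbb Q}X\le2\mathbb E_{\mathbb P}X+2\,\mathrm{KL}.
$$

The first inequality is Pinsker's. The second follows, for densities $p$ and $q$, from $q\le2p+2(\sqrt q-\sqrt p)^2$ and $\int(\sqrt q-\sqrt p)^2\le\mathrm{KL}$.

**Lemma E.2 (Stability).** Fix $f\in\mathcal F$, $b\in\mathcal R$, $\pi$ and $q$. Suppose $\hat x(0)\sim q$ and $d\hat x=(f(\hat x)+a_t)dt+g(\hat x)dw$, apart from jumps $j_1,j_2,\dots$ at finitely many fixed times. Suppose $a$ and the jumps are bounded and adapted. Then

$$
\Big|\mathbb E\int_0^Tb(\hat x)dt-R(f,b,\pi,q)\Big|\le LTe^{\kappa T}\,\mathbb E\Big[\int_0^T\|a_t\|dt+\sum_i\|j_i\|\Big].
$$

*Proof.* Let $\tilde x$ solve the unperturbed equation with the same initial state and Brownian motion. By Itô's formula, $Z=(\|\hat x-\tilde x\|^2+\epsilon^2)^{1/2}$ has drift at most $\kappa Z+\|a_t\|$. A jump increases $Z$ by at most $\|j_i\|$. Take expectations of $e^{-\kappa t}Z$, let $\epsilon\to0$, and use that $b$ is $L$-Lipschitz. ∎

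**Lemma E.3 (Concentration).** For adapted $X_i\in[0,B]$, with probability at least $1-\delta$, for all $n$,

$$
\sum_{i\le n}\mathbb E_{i-1}X_i\le2\sum_{i\le n}X_i+2B\log(1/\delta).
$$

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_i(\frac12\mathbb E_{i-1}X_i-X_i)/B\big)$ is a supermartingale. Apply Ville's inequality. ∎

**Lemma E.4 (Eluder counting).** Let $\phi_k\in\Phi$ and $p_k\in\mathcal C$ satisfy $\sum_{i<k}\mathbb E_{p_i}\phi_k\le B$ for all $k\le n$. Let $E=\mathrm{DE}(\Phi,\mathcal C,\epsilon)$. For every $\omega\ge\epsilon$, at most $(1+B/\omega)E$ indices have $\mathbb E_{p_k}\phi_k>\omega$. If $\epsilon=1/N$, $n\le N$ and $B\ge1$, then

$$
\sum_{k\le n}\big(B\wedge\mathbb E_{p_k}\phi_k\big)\le1+BE\,(1+\log(BN)).
$$

*Proof.* Place the indices with $\mathbb E_{p_k}\phi_k>\omega$, in order, into $\lfloor B/\omega\rfloor+1$ lists. Put $k$ in a list whose current members satisfy $\sum_i\mathbb E_{p_i}\phi_k\le\omega$. Such a list exists because the sum over all lists is at most $B$. Each list is an Eluder sequence, so it has length at most $E$. For the second claim, integrate this count over $\omega\in[1/N,B]$. The range $[0,1/N]$ contributes at most one. ∎
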